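# Solving T-Sylvester equations with a number of linear solves nearly proportional to the numerical rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

A projection method for the T-Sylvester equation $AX+X^TB=C_1C_2^T$ can converge quickly only if $X$ is close to a matrix of low rank. We prove a converse. For every uniquely solvable equation, a randomized rational Krylov method reaches the relative residual $\varepsilon$, with high probability, after $O((k+r)\log^3(\kappa/\varepsilon))$ block solves with matrices $\alpha A+\beta B^T$. Here $r$ is the number of columns of $C_1$ and $C_2$, and $\kappa$ is a given upper bound for the condition number, the dimension and $\log(1/\varepsilon)$. The number $k$ is the numerical rank of $X$ at the tolerance $\varepsilon/\kappa^c$, where $c$ is an absolute constant. Nothing further is assumed about eigenvalues, fields of values or normality, and the result extends to standard Sylvester equations. We also show that poles prescribed in advance cannot give such a guarantee, even for solutions of rank two. The analysis is in exact arithmetic and its constants are large.

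**Key words.** matrix equations, Sylvester equation for congruence, rational Krylov subspace, adaptive poles, numerical rank, pseudospectra

**AMS subject classification.** 65F10, 65F45, 15A24, 68W20

## 1 Introduction

We study the cost of solving the *T-Sylvester equation*

$$\mathcal T(X):=AX+X^TB=C,\qquad C=C_1C_2^T\neq0, \tag{1.1}$$

where $A,B\in\mathbb R^{n\times n}$, $C_1,C_2\in\mathbb R^{n\times r}$, $n\ge2$, and the operator $\mathcal T$ is invertible. This equation arises in palindromic eigenvalue problems and in Riccati equations for descriptor systems. Dense instances are solved in $O(n^3)$ operations [7]. For large sparse coefficients and small $r$, Dopico, González, Kressner and Simoncini [10] introduced projection methods based on block and extended Krylov subspaces.

The experiments in [10] show fast convergence when the eigenvalues of $A-\lambda B^T$ lie well inside, or well outside, the unit circle. With eigenvalues on both sides, all the methods may stagnate. In one such example [10, Numerical test 7.8], the solution was found to be far from any low-rank matrix. This raises a basic question: *is a high numerical rank the only obstacle to solving (1.1) by projection?* The difficulty is that unique solvability allows the eigenvalues and their reciprocals to be interlaced in any pattern, and the solver does not know this pattern.

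The existing theory, mostly developed for Sylvester and Lyapunov equations, does not answer the question. Convergence estimates [3, 11] and singular value estimates [4] both come from rational approximation on separated sets that enclose spectra or fields of values. The solution may have much smaller numerical rank than these sets predict, as Baker, Embree and Sabino [1] showed for nonnormal coefficients. Adaptive rules for choosing poles [6, 12, 19] are effective in practice, but their analyses do not bound the number of steps by the rank of the solution. The closest work on (1.1) is by Zulfiqar [20]. He shows, under nondegeneracy assumptions, that a solution of exactly low rank lies in tangential rational Krylov subspaces. Their poles depend on the solution, and he proposes an iteration for them without a convergence bound.

We answer the question affirmatively, up to logarithmic factors in the cost and a polynomial factor in the tolerance. Let

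$$\operatorname{cond}(A,B)=(\|A\|_2+\|B\|_2)\,\|\mathcal T^{-1}\|,\qquad \operatorname{rank}_t(X)=\#\{j:\sigma_j(X)>t\,\sigma_1(X)\},$$

where $\|\mathcal T^{-1}\|$ is induced by the Frobenius norm.

**Theorem 1.1.** *There are an absolute constant $c$ and a randomized algorithm, working in exact arithmetic, with the following property. The input is a uniquely solvable equation (1.1), a tolerance $0<\varepsilon\le1/2$, and a number*

$$\kappa\ge\max\{\operatorname{cond}(A,B),\,n,\,\log(1/\varepsilon)\}.$$

*Let $k=\operatorname{rank}_{\varepsilon/\kappa^c}(X)$, which is not part of the input. With probability at least $1-1/\kappa$, the algorithm returns a matrix $\widetilde X$ in factored form such that*

$$\|A\widetilde X+\widetilde X^TB-C\|_F\le\varepsilon\|C\|_F,$$

*and it does so after solving at most*

$$N=c\,(k+r)\,\log\kappa\,\log^2(\kappa/\varepsilon)$$

*linear systems with matrices $\alpha A+\beta B^T$, $\alpha,\beta\in\mathbb C$, each with at most $4r+1$ right-hand sides. The remaining work consists of $O(Nr)$ matrix-vector products with $A$ and $B^T$ and $nN^{O(1)}$ operations.*

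The matrices $A$ and $B$ may be singular, and $1$ may be an eigenvalue of $A-\lambda B^T$. Corollary 5.6 gives the same result for standard Sylvester equations, where it also appears to be new.

The linear dependence on the rank is unavoidable for projection methods. Any $\widetilde X$ as in the theorem satisfies $\|X-\widetilde X\|_2\le\kappa^2\varepsilon\|X\|_2$. A method that gains $O(r)$ basis vectors per solve therefore needs $\Omega(\operatorname{rank}_{\varepsilon\kappa^2}(X)/r)$ solves.

The proof has three parts. First, a shift at which *two* associated resolvents are moderate, and at which the current approximation is poor, reveals part of the dominant subspace of the solution. Second, such shifts may occupy a tiny and unknown part of the plane. We find them by a multiscale search for the jumps of a piecewise analytic function. Third, a region in which no jump is detected can be discarded permanently.

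Section 2 transforms the equation, and Section 3 develops the test for analyticity. Sections 4 and 5 present and analyze the algorithm. Section 6 shows that the poles must depend on the equation.

**Notation.** We work over $\mathbb C$. The transpose is $Y^T$, the conjugate transpose is $Y^*$, and *skew* means $Y^T=-Y$. As in [10], $\mathbb V\otimes\mathbb W$ is the set of matrices $Y$ with $\operatorname{range}(Y)\subseteq\mathbb V$ and $\operatorname{range}(Y^T)\subseteq\mathbb W$. The closed disk with center $w$ and radius $\rho$ is $\mathbb D(w,\rho)$. Constants in $O(\cdot)$ are absolute. *Gaussian* means having independent standard complex normal entries. Decompositions of small dense matrices are regarded as exact operations of polynomial cost.

## 2 Preliminaries and relation to a skew Lyapunov equation

The reductions of (1.1) to standard equations in [10, 17] lose unique solvability when $1$ is an eigenvalue of $A-\lambda B^T$. We avoid this by keeping a symmetry constraint. The substitution is the Cayley transformation that links palindromic and even pencils [16].

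**Proposition 2.1.** *Let $\kappa\ge\operatorname{cond}(A,B)$ and $\|C\|_F=1/2$. Then $M=A+B^T$ is nonsingular. Define*

$$H_0=\frac{(A-B^T)M^{-1}}{2\kappa},\qquad C_s=\frac{C+C^T}2,\qquad S=\frac{C-C^T}{2\kappa}-H_0C_s+C_sH_0^T,$$

*and $\mathcal L_0(Y)=H_0Y+YH_0^T$. Then $\|H_0\|_2\le1/2$, the matrix $S$ is skew, and $\|S\|_F\le1$. Every skew $Y$ satisfies*

$$\mathcal T\big(M^{-1}(C_s+Y)\big)-C=\kappa\,(\mathcal L_0(Y)-S),\qquad \|\mathcal L_0(Y)\|_F\ge\kappa^{-2}\|Y\|_F. \tag{2.1}$$

*Proof.* Let $v$ be a unit vector, and let $w$ be a unit vector of which $Av$ is a multiple. Then $\mathcal T(vw^T)=w(Mv)^T$, so $\|Mv\|_2\ge1/\|\mathcal T^{-1}\|$. This gives the claims on $M$, $H_0$ and $S$.

Since $AM^{-1}=I/2+\kappa H_0$ and $B^TM^{-1}=I/2-\kappa H_0$, every $Y$ satisfies

$$\mathcal T(M^{-1}Y)=\tfrac12(Y+Y^T)+\kappa(H_0Y-Y^TH_0^T).$$

The identity in (2.1) follows. For skew $Y$ we obtain $\kappa\mathcal L_0(Y)=\mathcal T(M^{-1}Y)$, whose norm is at least $\|Y\|_F/(\|M\|_2\|\mathcal T^{-1}\|)\ge\|Y\|_F/\kappa$. □

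Until Section 5.3 we therefore consider an equation

$$\mathcal L(Z):=HZ+ZH^T=S=FJF^T \tag{2.2}$$

with $Z$ and $S$ skew, where $F\in\mathbb C^{n\times q}$ has orthonormal columns. We assume that, for some $\mu\ge1$,

$$\|H\|_2\le1,\qquad\|J\|_F\le1,\qquad \|\mathcal L(Y)\|_F\ge\mu^{-1}\|Y\|_F\quad\text{for all skew }Y. \tag{2.3}$$

In particular, $\|Z\|_F\le\mu$. We write $R(z)=(H-zI)^{-1}$ and $s(z)=\sigma_{\min}(H-zI)$. The function $s$ is 1-Lipschitz, and for every $z$,

$$\mathcal L(Y)=(H-zI)Y+Y(H+zI)^T. \tag{2.4}$$

Part (a) of the next lemma is a skew version of the known relation between the separation of two matrices and their pseudospectra [18].

**Lemma 2.2.** *Under (2.3), the following statements hold.*

(a) *$s(z)+s(-z)\ge\min\{|z|,1\}/(3\mu)$ for all $z\in\mathbb C$.*

(b) *If $s(0)<1/(64\mu^2)$, there is $\lambda\in\mathbb C$ such that $(\lambda-z)R(z)$ extends analytically to $\mathbb D(0,1/(4\mu))$, with spectral norm at most $4\mu$.*

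*Proof.* (a) Put $\sigma=s(z)+s(-z)$. Choose unit vectors with $\|(H-zI)a\|_2=s(z)$, $\|(H+zI)b\|_2=s(-z)$ and $a^*b\ge0$. For $Y=ab^T-ba^T$, (2.4) gives $\|\mathcal L(Y)\|_F\le2\sigma$. Moreover,

$$\|Y\|_F^2=2-2(a^*b)^2\ge\|a-b\|_2^2,$$

so $\|a-b\|_2\le2\mu\sigma$. The identity

$$2za=(H+zI)(a-b)+(H+zI)b-(H-zI)a$$

now gives $2|z|\le3\mu(1+|z|)\sigma$, which implies (a).

(b) Suppose first that $Hv=\lambda v$ with $\|v\|_2=1$ and $|\lambda|\le1/(4\mu)$. In an orthonormal basis starting with $v$, write

$$H=\begin{bmatrix}\lambda&H_{12}\\0&H_{22}\end{bmatrix}.$$

Applying (2.3) to $Y=vw^T-wv^T$ with $w\perp v$ gives $\sigma_{\min}(H_{22}+\lambda I)\ge1/\mu$. Hence $\|(H_{22}-zI)^{-1}\|_2\le2\mu$ for $|z|\le1/(4\mu)$. On that disk,

$$(\lambda-z)R(z)=\begin{bmatrix}1&-H_{12}(H_{22}-zI)^{-1}\\0&(\lambda-z)(H_{22}-zI)^{-1}\end{bmatrix}$$

is analytic and has norm at most $2+2\mu\le4\mu$.

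It remains to find such an eigenvalue. Obtain $H'$ from $H$ by setting its smallest singular value to zero. Then $H'$ is singular and satisfies (2.3) with $2\mu$ in place of $\mu$. By the preceding paragraph, $\|(H'-zI)^{-1}\|_2\le64\mu^2$ on the circle $|z|=1/(8\mu)$. Since $\|H-H'\|_2<1/(64\mu^2)$, no matrix on the segment from $H'$ to $H$ has an eigenvalue on this circle. Thus $H$, like $H'$, has an eigenvalue inside it. □

## 3 A multiscale test for analyticity

Fix a positive integer $p$ and put $h_\ell=2^{-\ell}$. A *cell* of level $\ell\ge0$ is a pair $Q=(w,\ell)$ with center $w\in h_\ell(\mathbb Z+\mathrm i\mathbb Z)$. Its *ring* consists of the $2p$ points

$$w+\tfrac32h_\ell\,e^{\pi\mathrm ij/p},\qquad j=1,\dots,2p.$$

Let $\mathcal G_\ell$ be the union of the rings of all cells of level at most $\ell$. This set is symmetric under $z\mapsto-z$. Its points satisfy $|z|\ge(\frac32-\sqrt2)h_\ell\ge h_\ell/12$.

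The *sample set* of $Q$ is

$$\Sigma(Q)=\mathcal G_\ell\cap\mathbb D(w,3h_\ell).$$

For each $j\le\ell$, only $O(1)$ rings of level $j$ meet this disk, and each contributes $O(1+2^{j-\ell}p)$ points. We use only levels $\ell\le p$, so $|\Sigma(Q)|=O(p)$.

The *children* of $Q$ are the cells of level $\ell+1$ with center in $\mathbb D(w,7h_\ell)$. There are $O(1)$ of them. We also put

$$Q^+=\mathbb D(w,6h_\ell),\qquad Q^{++}=\mathbb D(w,14h_\ell).$$

If $Q'$ is a child of $Q$, then $Q'^{++}\subseteq Q^{++}$. All cells used by the algorithm descend from the *root* $Q_0=(0,0)$, so their disks lie in $\mathbb D(0,14)$.

**Definition 3.1.** *Let $f$ be a function on $\Sigma(Q)$ with values in a finite-dimensional complex Hilbert space. Its* defect *on $Q$ is*

$$\operatorname{def}(f,Q)=\min_{\deg\psi<p}\Big(\frac1p\sum_{z\in\Sigma(Q)}\|f(z)-\psi(z)\|^2\Big)^{1/2},$$

*where $\psi$ is a polynomial in $z$ with coefficients in that space.*

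The defect is a seminorm and is computed by linear least squares. In the following lemma, it is essential that $\gamma$ does not depend on $p$.

**Lemma 3.2.** *There is an absolute constant $\gamma\ge1$ with the following properties.*

(a) *If $f$ agrees on $\Sigma(Q)$ with a function that is analytic and bounded by $\Lambda$ in the interior of $Q^+$, then $\operatorname{def}(f,Q)\le\gamma2^{-p}\Lambda$.*

(b) *If $f$ is any function bounded by $\Lambda$ on the sample sets of the children of $Q$, then*

$$\operatorname{def}(f,Q)\le\gamma\Big(\max_{Q'\text{ child of }Q}\operatorname{def}(f,Q')+2^{-p}\Lambda\Big).$$

*Proof.* Let $Q=(w,\ell)$. For (a), Cauchy's estimates show that the Taylor polynomial of degree $p-1$ at $w$ has error at most $2^{1-p}\Lambda$ on $\mathbb D(w,3h_\ell)$.

For (b), let $d$ denote the maximum and put $h=h_{\ell+1}$. Let $\psi_v$ be a minimizing polynomial for the child with center $v$. Let $\square_v$ be the axis-parallel square with center $v$ and side $2h$.

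Expand a polynomial of degree less than $p$ in powers of $(z-v)/(3h/2)$. By Parseval's identity and the Cauchy-Schwarz inequality, its norm on $\square_v$ is at most $(\sum_j(8/9)^j)^{1/2}=3$ times its root mean square on the ring of $v$. If $v'\in\square_v$ is also the center of a child, this ring lies in the sample sets of both children, because $\sqrt2+3/2<3$. Consequently,

$$\|\psi_v\|\le3(\Lambda+d),\qquad\|\psi_v-\psi_{v'}\|\le6d\qquad\text{on }\square_v. \tag{3.1}$$

Let $\chi_v$ be the bilinear hat function supported on $\square_v$. The functions $\chi_v$ belonging to the children sum to one on $Q^+$. Put $u=\sum_v\chi_v\psi_v$. At each point of $Q^+$ we may subtract one of the polynomials active there from all terms of $\bar\partial u=\sum_v(\bar\partial\chi_v)\psi_v$. Thus (3.1) gives

$$\|u\|\le3(\Lambda+d),\qquad\|\bar\partial u\|=O(d/h)\quad\text{almost everywhere on }Q^+.$$

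By the Cauchy-Pompeiu formula [13, Theorem 1.2.1], which extends to Lipschitz functions by smoothing, $u=u_0+u_1$ in the interior of $Q^+$. Here $u_0$ is analytic and

$$u_1(z)=-\frac1\pi\int_{Q^+}\frac{\bar\partial u(\zeta)}{\zeta-z}\,d\mathrm{Area}(\zeta).$$

Hence $\|u_1\|=O(d)$ and $\|u_0\|=O(\Lambda+d)$. The estimate in (a) gives $\operatorname{def}(u,Q)=O(d+2^{-p}\Lambda)$.

Finally, each $z\in\Sigma(Q)$ lies in the sample set of every child with $\chi_v(z)\ne0$. In particular, $f(z)$ is defined. By convexity,

$$\sum_{z\in\Sigma(Q)}\|f(z)-u(z)\|^2\le\sum_v\sum_{z\in\Sigma(Q)}\chi_v(z)\|f(z)-\psi_v(z)\|^2=O(pd^2).$$

This proves (b). □

## 4 Adaptive rational Krylov subspaces

Let $0<\varepsilon_0\le1/2$ be the tolerance for (2.2). We take $\mu$ in (2.3) to be a power of two with

$$\mu\ge\max\{\mu_0,\,n,\,\log(1/\varepsilon_0)\}. \tag{4.1}$$

Here $\mu_0$ is a sufficiently large absolute constant, which lets us absorb absolute constants into powers of $\mu$. The parameters of the method are

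$$\begin{gathered}D=11\log_2\mu,\qquad \eta=\varepsilon_0\mu^{-1}(2\gamma)^{-D},\qquad\eta_1=\eta\,(2\gamma)^{-2D},\\ \tau=\eta_1\mu^{-113},\qquad p=\lceil2\log_2(1/\tau)\rceil.\end{gathered}\tag{4.2}$$

Thus $h_D=\mu^{-11}$, $h_{2D}=\mu^{-22}$ and $2^{-p}\le\tau^2$. Also, $\tau=\varepsilon_0\mu^{-c_0}$ for an absolute constant $c_0$, and $2D\le p=O(\log(\mu/\varepsilon_0))$. For now we assume that

$$\text{no point of }\mathcal G_{2D}\cup\{0\}\text{ is an eigenvalue of }H. \tag{4.3}$$

This assumption is removed in Section 5.3.

### 4.1 Samples and their signs

The method builds a rational Krylov subspace $\mathbb K$. To *sample* a point $z$ means to compute

$$x_+=R(z)F,\qquad x_-=R(-z)F$$

and add their columns to $\mathbb K$. To sample a cell means to sample all points of its sample set.

The first time a point $z\neq0$ is sampled, it receives a *sign*. We draw a fresh Gaussian vector $\xi$ and assign $+$ if $\|R(z)\xi\|_2\le\|R(-z)\xi\|_2$, and $-$ otherwise. This is the usual random norm estimate [9]. The sign $\pm$ is called *good* if

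$$\|R(\pm z)\|_2\le6\mu^{10}/\min\{|z|,1\}. \tag{4.4}$$

**Lemma 4.1.** *Conditionally on all earlier random choices, a sign is good with probability at least $1-3\mu^{-8}$.*

*Proof.* For a fixed matrix $R$, the inequality $\|R\xi\|_2<\mu^{-4}\|R\|_2$ forces the component of $\xi$ along a leading right singular vector to have modulus below $\mu^{-4}$. This has probability at most $\mu^{-8}$. By Markov's inequality, $\|\xi\|_2>\mu^5$ has probability at most $\mu^{-9}$.

Outside these three events, the selected resolvent has norm at most $\mu^9\min\{\|R(z)\|_2,\|R(-z)\|_2\}$. Now apply Lemma 2.2(a). □

### 4.2 A randomized reduced model

The method also keeps a matrix $U\in\mathbb C^{n\times m}$ with orthonormal columns in $\mathbb K$. We write $P=UU^*$. Whenever $U$ changes, we draw a fresh Gaussian matrix $W\in\mathbb C^{m\times(n+m)}$ and define

$$G(z)=\begin{bmatrix}(H-zI)U\\\tau I_m\end{bmatrix},\qquad y(z)=U\,(WG(z))^{-1}W\begin{bmatrix}F\\0\end{bmatrix},\qquad e(z)=F-(H-zI)y(z).$$

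Thus $y(z)$ is a regularized Petrov-Galerkin approximation to $R(z)F$ with a random test space, and $e(z)$ is its residual. Related sketched reduced models appear in [2].

Almost surely, $\det(WG(z))$ is a nonzero polynomial of degree at most $m$. Let $\Xi$ consist of its zeros, their negatives, and $0$. Then $|\Xi|\le2m+1$. For $m=0$ we set $y=0$, $e=F$ and $\Xi=\{0\}$. A cell $(w,\ell)$ is *free* if $\operatorname{dist}(w,\Xi)>15h_\ell$.

**Lemma 4.2.** *Conditionally on all earlier random choices, the following holds with probability $1-O(\mu^{-5})$. For every $z\in\mathbb D(0,14)$ with $\operatorname{dist}(z,\Xi)>h_D$,*

$$\|e(z)\|_2\le\mu^{32},\qquad\|y(z)\|_2\le\mu^{32}/\tau. \tag{4.5}$$

*If in addition $\|R(z)\|_2\le\mu^{22}$, then*

$$e(z)=\Gamma(z)(I-P)R(z)F+\Delta(z),\qquad\|\Gamma(z)\|_2\le\mu^{33},\quad\|\Delta(z)\|_2\le\tau\mu^{54}. \tag{4.6}$$

*Proof.* The case $m=0$ is trivial. Otherwise, consider the oblique projector $\Theta=G(WG)^{-1}W$. The matrix $G_0=G(G^*G)^{-1/2}$ has orthonormal columns, and $\Theta=G_0(WG_0)^{-1}W$.

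For fixed $z$, the square matrix $WG_0(z)$ is Gaussian. The norm of a row of its inverse is the reciprocal of the distance from one column to the span of the others. This distance is distributed as the modulus of a Gaussian scalar, so its reciprocal has mean $\sqrt\pi$. Therefore $\mathbb E\|(WG_0(z))^{-1}\|_2\le\sqrt\pi\,m$.

By Fubini's theorem and Markov's inequality, with probability $1-O(\mu^{-5})$ we have

$$\int_{\mathbb D(0,15)}\|(WG_0)^{-1}\|_2\,d\mathrm{Area}\le\mu^6\qquad\text{and}\qquad\|W\|_F\le\mu^4.$$

The function $\Theta$ is analytic outside $\Xi$. The mean value property on $\mathbb D(z,h_D)$ gives

$$1+\|\Theta(z)\|_2\le1+\mu^{10}/(\pi h_D^2)\le\mu^{32}.$$

Now (4.5) follows from

$$(I-\Theta(z))\begin{bmatrix}F\\0\end{bmatrix}=\begin{bmatrix}e(z)\\-\tau U^*y(z)\end{bmatrix}.$$

For (4.6), put $x=R(z)F$ and write

$$\begin{bmatrix}F\\0\end{bmatrix}=G(z)U^*x+\begin{bmatrix}(H-zI)(I-P)x\\0\end{bmatrix}-\begin{bmatrix}0\\\tau U^*x\end{bmatrix}.$$

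Apply $I-\Theta(z)$, which annihilates $G(z)$, and take the upper block. □

We call $W$ *good* if the conclusion of Lemma 4.2 holds.

### 4.3 Algorithmic details

Write $y_\pm=y(\pm z)$ and $e_\pm=e(\pm z)$. At a sampled point $z\ne0$, define $K(z)=x_+Jx_-^T$ and

$$f(z)=\begin{cases}R(z)\,e_+Je_-^T=(x_+-y_+)Je_-^T&\text{if }z\text{ has sign }+,\\[2pt]-e_+Je_-^T\,R(-z)^T=-e_+J(x_--y_-)^T&\text{if }z\text{ has sign }-.\end{cases}\tag{4.7}$$

Defects of $f$ are measured in the Frobenius norm. Both $f$ and the notion of a free cell change whenever $U$ changes.

---

**Algorithm 1** Multiscale rational Krylov method for (2.2)

**Input:** $H,F,J,\mu,\varepsilon_0$. **Output:** Factors of an approximate solution $\widetilde Z$.

Let $U$ be empty, sample the point $0$, and set $\mathcal A_0=\{Q_0\}$.

**For** $\ell=0,\dots,D-1$:

1. Sample the cells in $\mathcal A_\ell$ and mark them *unsettled*.
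2. **While** some unsettled cell $Q\in\mathcal A_\ell$ is free, compute $\operatorname{def}(f,Q)$. If it is at most $\eta$, mark $Q$ *settled*. Otherwise perform the following *search*.
   - (i) Set $Q'=Q$. Until $Q'$ has level $2D$, sample its children and replace $Q'$ by a child on which $f$ has the largest defect.
   - (ii) Choose $z\in\Sigma(Q')$ maximizing $\|f(z)\|_F$. Compute the leading term $\sigma ab^T$ of a singular value decomposition of $K'=(I-P)K(z)(I-P)^T$, with unit vectors $a,b$.
   - (iii) Extend $U$ to an orthonormal basis of $\operatorname{range}[U,a,b]$ and draw a new $W$.
3. Let $\mathcal A_{\ell+1}$ be the set of children of the cells of $\mathcal A_\ell$ that remain unsettled.

Sample the cells in $\mathcal A_D$. **Return** the skew $\widetilde Z\in\mathbb K\otimes\mathbb K$ that minimizes $\|\mathcal L(\widetilde Z)-S\|_F$.

---

We comment on the steps and their cost.

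**Sampling.** Each point requires two shifted solves with $q+1$ right-hand sides. No other solves are needed, because $HR(z)F=F+zR(z)F$ gives the action of $H$ on $\mathbb K$.

**Search.** If $\sigma>0$, then $a\in\operatorname{range}((I-P)x_+)$ and $b\in\operatorname{range}((I-P)x_-)$. Hence $\operatorname{range}(U)$ grows and remains inside $\mathbb K$. Subdivision guided by resolvent samples is familiar from eigenvalue computations [14]. Here it locates a point at which both resolvents are moderate.

**Small problems.** The values of $f$ and $K$ are stored as factors with $q$ columns, and defects are computed from Gram matrices. The last step is a minimal residual projection as in [15]. It is carried out in an orthonormal basis of $\mathbb K+\operatorname{range}(F)$. All this work costs $n$ times a polynomial in $q$, $p$ and the number of cells visited.

## 5 Convergence analysis

**Theorem 5.1.** *Assume (2.3), (4.1) and (4.3), and suppose that $Z$ has at most $k$ singular values larger than $\tau$. With probability at least $1-1/\mu$, Algorithm 1 samples $O((k+1)\log\mu\,\log^2(\mu/\varepsilon_0))$ points and returns $\widetilde Z$ with $\|\mathcal L(\widetilde Z)-S\|_F\le\varepsilon_0/2$.*

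In Lemmas 5.2–5.4 we assume the hypotheses of this theorem, and that all signs and all matrices $W$ drawn so far are good.

If $Q$ is free and has level less than $D$, every $z\in Q^{++}$ satisfies $\operatorname{dist}(\pm z,\Xi)>h_D$. In particular, $|z|>\mu^{-11}$. So (4.4) and (4.5) give

$$\|e_+Je_-^T\|_F\le\mu^{64}\ \text{ on }Q^{++},\qquad\|f(z)\|_F\le\mu^{86}\ \text{ at sampled points of }Q^{++}. \tag{5.1}$$

### 5.1 The number of searches

**Lemma 5.2.** *The point $z$ selected by a search satisfies*

$$\|R(z)\|_2\le\mu^{22},\qquad\|R(-z)\|_2\le\mu^{22},\qquad\sigma=\|K'\|_2\ge\mu^{23}\tau.$$

*Proof.* The search stays in $Q^{++}$, and $2^{-p}\mu^{86}\le\eta_1$. By Lemma 3.2(b), (5.1) and induction, the defect after $j\le2D$ descents is at least $\eta(2\gamma)^{-j}$. The last cell therefore satisfies

$$\operatorname{def}(f,Q')\ge\eta_1. \tag{5.2}$$

Suppose that some point of $\Sigma(Q')$ has sign $+$. Its distance from any $\zeta\in Q'^+$ is at most $9\mu^{-22}$, so (4.4) gives

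$$s(\zeta)\ge\mu^{-21}/6-9\mu^{-22}\ge\mu^{-22}\qquad(\zeta\in Q'^+).$$

In the same way, one point with sign $-$ gives $s(-\zeta)\ge\mu^{-22}$ on $Q'^+$.

If all signs in $\Sigma(Q')$ were equal, the corresponding formula in (4.7) would be analytic and bounded by $\mu^{86}$ on $Q'^+$. Lemma 3.2(a) would then give $\operatorname{def}(f,Q')\le\gamma\tau^2\mu^{86}<\eta_1$, contrary to (5.2). Thus both signs occur, and both resolvent bounds hold.

We may now apply (4.6) at $z$ and at $-z$. This gives

$$(e_+-\Delta(z))\,J\,(e_--\Delta(-z))^T=\Gamma(z)K'\Gamma(-z)^T.$$

Together with (4.5) and (4.7), it follows that

$$\|f(z)\|_F\le\mu^{22}\|e_+Je_-^T\|_F\le\mu^{88}\|K'\|_F+3\tau\mu^{108}.$$

On the other hand, (5.2) and $|\Sigma(Q')|=O(p)$ imply $\|f(z)\|_F\ge\eta_1/\mu$. Since $3\tau\mu^{108}\le\eta_1/(2\mu)$ and $\|K'\|_F\le\sqrt\mu\,\sigma$, we obtain $\sigma\ge\eta_1\mu^{-90}=\mu^{23}\tau$. □

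The rank of the solution enters only in the next lemma. Its determinant argument is in the spirit of the analysis of greedy reduced bases [5, 8]. The difference is that the blocks $R(z)F$ need not lie near any subspace of small dimension. Only the products $K(z)$ are controlled by $Z$.

**Lemma 5.3.** *The number of completed searches is at most*

$$\min\Big\{n,\ \frac{k\log(1+\mu^2/\tau^2)}{\log(6/5)}\Big\}.$$

*Proof.* Each search enlarges $\operatorname{range}(U)$, which gives the bound $n$. For the other bound, let $Z_k$ be a truncated singular value decomposition of $Z$ of rank at most $k$, with $\|Z-Z_k\|_2\le\tau$. Put

$$Y=(I-P)Z_k,\qquad\Phi=\det(I+\tau^{-2}Y^*Y),\qquad\Omega=(I+\tau^{-2}YY^*)^{-1}.$$

Then $1\le\Phi\le(1+\mu^2/\tau^2)^k$, and $\Phi$ does not increase when $U$ is extended. Appending a unit vector $v\perp\operatorname{range}(U)$ replaces $Y^*Y$ by $Y^*Y-Y^*vv^*Y$. By the matrix determinant lemma, this multiplies $\Phi$ by $v^*\Omega v$. It therefore suffices to prove that, in every search,

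$$\min\{a^*\Omega a,\ b^*\Omega b\}\le5/6. \tag{5.3}$$

By (2.4) and the skew symmetry of $Z$,

$$K(z)=R(z)SR(-z)^T=ZR(-z)^T-R(z)Z^T.$$

Replacing $Z$ by $Z_k$ changes this expression by at most $2\tau\mu^{22}$ in the spectral norm. Since $\|\Omega Y\|_2\le\tau/2$, we obtain

$$\|\Omega K'\Omega^T\|_2\le3\tau\mu^{22}. \tag{5.4}$$

Suppose that (5.3) fails. Then $\alpha=a^*(I-\Omega)a$ and $\beta=b^*(I-\Omega)b$ are less than $1/6$. Since $0\preceq I-\Omega\preceq I$, we have $\|(I-\Omega)a\|_2\le\sqrt\alpha$ and $\|(I-\Omega)b\|_2\le\sqrt\beta$. Expand $\Omega=I-(I-\Omega)$ on both sides of $K'$, and use $K'\bar b=\sigma a$ and $a^*K'=\sigma b^T$. The result is

$$|a^*\Omega K'\Omega^T\bar b|\ge\sigma\big(1-\alpha-\beta-\sqrt{\alpha\beta}\big)\ge\sigma/2\ge\tau\mu^{23}/2,$$

which contradicts (5.4). □

### 5.2 The residual

Different cells are settled with different reduced models. To combine these tests, we pass to a quotient space in which they all concern the same function.

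**Lemma 5.4.** *On termination, $\|\mathcal L(\widetilde Z)-S\|_F\le\varepsilon_0/2$.*

*Proof.* Let $\mathbb K$ be the final subspace. Denote by $[Y]$ the class of $Y$ in the Hilbert space $\mathbb C^{n\times n}/\mathcal L(\mathbb K\otimes\mathbb K)$, with the norm induced by the Frobenius norm. The operator $\mathcal L$ commutes with taking the skew part, which is an orthogonal projection. Hence $\|\mathcal L(\widetilde Z)-S\|_F=\|[S]\|$.

Define $\omega(z)=[R(z)S]$. At every sampled point, including $0$, we have $K(z)\in\mathbb K\otimes\mathbb K$ and $\mathcal L(K(z))=R(z)S+SR(-z)^T$. Therefore

$$\omega(z)=[R(z)S]=-[SR(-z)^T]. \tag{5.5}$$

By Lemma 2.2(a), $\|\omega(z)\|\le72\mu^{12}$ at all sampled points of $\mathcal G_D$.

*Step 1: settled cells.* Let $Q$ be settled, and take $y,e,f$ as they were when it was settled. For $z\in\Sigma(Q)$, the columns of $x_\pm$ and $y_\pm$ belong to $\mathbb K$. The two expressions in (4.7) differ by $\mathcal L((x_+-y_+)J(x_--y_-)^T)$, so they have the same class. Moreover, (2.4) gives

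$$x_+JF^T-(x_+-y_+)Je_-^T=\mathcal L(x_+Jy_-^T)+g(z),\qquad g(z):=y_+Je_-^T-FJy_-^T.$$

Thus $\omega=[f]+[g]$ on $\Sigma(Q)$. The cell was free, so $g$ is analytic on $Q^+$, and (4.5) bounds it by $2\mu^{64}/\tau$. Lemma 3.2(a) yields

$$\operatorname{def}(\omega,Q)\le\eta+2\gamma\tau\mu^{64}\le2\eta.$$

*Step 2: cells of level $D$.* Let $Q=(w,D)\in\mathcal A_D$ and put $\rho=1/(256\mu^2)$. We claim that $\omega$ agrees on $\Sigma(Q)$ with a function that is analytic and bounded by $\mu^4$ on $Q^+$. There are three cases.

If $|w|\ge\rho$, one of $s(w)$ and $s(-w)$ is at least $\rho/(6\mu)$ by Lemma 2.2(a). The corresponding resolvent is bounded by $12\mu/\rho$ on $Q^+$, and the claim follows from (5.5).

If $|w|<\rho$ and $s(0)\ge4\rho$, then $\|R(z)\|_2\le1/(2\rho)$ on $Q^+$. Again the claim follows.

If $|w|<\rho$ and $s(0)<4\rho$, take $\lambda$ from Lemma 2.2(b). The functions

$$\varphi_1(z)=[(\lambda-z)R(z)S],\qquad\varphi_2(z)=-[(\lambda+z)SR(-z)^T]$$

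are analytic and bounded by $4\mu$ on $\mathbb D(0,1/(4\mu))\supseteq Q^+$. By (5.5), they equal $(\lambda-z)\omega(z)$ and $(\lambda+z)\omega(z)$ at sampled points. Since $0$ was sampled, $\varphi_1(0)=\varphi_2(0)$. Hence $(\varphi_2-\varphi_1)/(2z)$ is analytic on this disk, and the maximum principle bounds it by $16\mu^2$. It equals $\omega$ on $\Sigma(Q)$, which proves the claim.

Lemma 3.2(a) now gives $\operatorname{def}(\omega,Q)\le\eta$.

*Step 3: the root.* For $\ell<D$, each cell of $\mathcal A_\ell$ either is settled or has all its children in $\mathcal A_{\ell+1}$. Since $72\mu^{12}2^{-p}\le\eta$, Lemma 3.2(b) and backward induction give

$$\operatorname{def}(\omega,Q)\le2\eta(2\gamma)^{D-\ell}\qquad(Q\in\mathcal A_\ell).$$

In particular, $\operatorname{def}(\omega,Q_0)\le2\varepsilon_0/\mu$.

Let $z_1,\dots,z_{2p}$ be the ring of $Q_0$, so that $|z_j|=3/2$. The functional $\psi\mapsto\frac1{2p}\sum_jz_j\psi(z_j)$ annihilates polynomials of degree less than $p$. Its value at $\omega$ therefore has norm at most $\frac32\operatorname{def}(\omega,Q_0)$. The Neumann series gives

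$$-\frac1{2p}\sum_jz_jR(z_j)=I+\sum_{i\ge1}(2H/3)^{2pi}.$$

Consequently, $\|[S]\|\le3\varepsilon_0/\mu+2^{1-p}\le\varepsilon_0/2$. □

*Proof of Theorem 5.1.* Consider any stage of the run, and let $j$ be the number of searches completed so far. Up to this stage, $m\le2j$ and $|\Xi|\le4j+1$.

When the loop in step 2 of Algorithm 1 ends, every unsettled cell has its center within $15h_\ell$ of the current set $\Xi$. There are $O(j+1)$ such cells, so $|\mathcal A_{\ell+1}|=O(j+1)$. Each search visits $O(D)$ cells. Including a search in progress, the algorithm has thus visited $O((j+1)D)$ cells and sampled $O((j+1)Dp)$ points.

Follow the run until the first draw that is not good, if there is one. Until then, $j\le n$ by Lemma 5.3. By (4.1), at most $n$ matrices $W$ and fewer than $\mu^5$ signs are drawn. Lemmas 4.1 and 4.2 bound the probability that any of them fails to be good by $O(\mu^{-4})+3\mu^{-3}\le1/\mu$.

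If all draws are good, Lemma 5.3 gives $j=O(k\log(\mu/\varepsilon_0))$. The algorithm then terminates with the stated number of samples, and Lemma 5.4 applies. □

### 5.3 Return to the T-Sylvester equation

We first remove assumption (4.3).

**Corollary 5.5.** *Let $\|H_0\|_2\le1/2$, and suppose that $\mathcal L_0(Y)=H_0Y+YH_0^T$ satisfies $\|\mathcal L_0(Y)\|_F\ge2\mu^{-1}\|Y\|_F$ for all skew $Y$, with $\mu$ as in (4.1). Let $S$ be skew with $\|S\|_F\le1$. Suppose that the skew solution of $\mathcal L_0(Z_0)=S$ has at most $k$ singular values larger than $\tau/2$.*

*Apply Algorithm 1 to $H=H_0+tI$, with $t$ uniformly distributed in $[0,\tau/(4\mu^2)]$. With probability at least $1-1/\mu$, the sample bound of Theorem 5.1 holds and $\|\mathcal L_0(\widetilde Z)-S\|_F\le\varepsilon_0$.*

*Proof.* The matrix $H$ satisfies (2.3). It satisfies (4.3) almost surely, because $\mathcal G_{2D}$ is countable. From $\mathcal L(Z-Z_0)=-2tZ_0$ and $\|Z_0\|_F\le\mu/2$ we get $\|Z-Z_0\|_F\le\tau/4$. Thus Theorem 5.1 applies. Its output satisfies $\|\widetilde Z\|_F\le2\mu$, so

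$$\|\mathcal L_0(\widetilde Z)-S\|_F\le\varepsilon_0/2+4t\mu\le\varepsilon_0.\qquad\square$$

*Proof of Theorem 1.1.* Scale $C$ so that $\|C\|_F=1/2$ and apply Proposition 2.1. Let $F$ be an orthonormal basis of $\operatorname{range}[C_1,C_2,H_0C_1,H_0C_2]$. Then $q\le4r$ and $S=FJF^T$ with $\|J\|_F\le1$.

Put $\varepsilon_0=\varepsilon/(2\kappa)$, and let $\mu$ be the smallest power of two with $\mu\ge\max\{\mu_0,2\kappa^2\}$. Then (4.1) holds. Since $\kappa\ge2$, we have $\mu=\kappa^{O(1)}$.

By (2.1), $Z_0=MX-C_s$. Here $\operatorname{rank}(C_s)\le2r$ and $\|M\|_2\|X\|_2\le\kappa/2$. Therefore $Z_0$ has at most $k+2r$ singular values larger than $\varepsilon\kappa^{1-c}/2$. For a sufficiently large absolute constant $c$, this threshold is at most $\tau/2$.

Corollary 5.5 and (2.1) now show that $\widetilde X=M^{-1}(C_s+\widetilde Z)$ has residual norm at most $\kappa\varepsilon_0=\varepsilon\|C\|_F$. Finally,

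$$R(z)=M\Big(\frac{A-B^T}{2\kappa}-(z-t)(A+B^T)\Big)^{-1}.$$

Each shifted solve is thus one solve with a matrix $\alpha A+\beta B^T$, followed by a product with $M$. The same solves supply the factors of $M^{-1}\widetilde Z$. The remaining work was estimated in Section 4.3. □

The approximation has the form used in the projection framework of [10]. Indeed, $R(z)H_0=I+(z-t)R(z)$ shows that $\widetilde X\in\mathbb V\otimes M\mathbb V$, where $\mathbb V$ is spanned by the blocks $(\alpha A+\beta B^T)^{-1}[C_1,C_2]$ for the pairs $(\alpha,\beta)$ used. If a real approximation is wanted, taking the real part does not increase the residual.

**Corollary 5.6.** *Consider $A_1X-XA_2=C=C_1C_2^T\ne0$, where $A_i\in\mathbb C^{n_i\times n_i}$, $\|A_i\|_2\le1$, and $C_1,C_2$ have $r$ columns. Let $0<\varepsilon\le1/2$. Suppose that a number $\kappa\ge\max\{n_1+n_2,\log(1/\varepsilon)\}$ is given such that $\|A_1Y-YA_2\|_F\ge\|Y\|_F/\kappa$ for all $Y$.*

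*In exact arithmetic and with probability at least $1-1/\kappa$, a residual norm of at most $\varepsilon\|C\|_F$ is reached after*

$$O\big(\operatorname{rank}_{\varepsilon/\kappa^c}(X)\,\log\kappa\,\log^2(\kappa/\varepsilon)\big)$$

*shifted solves with $A_1$ and $A_2^T$, each with $O(r)$ right-hand sides. Here $c$ is an absolute constant.*

*Proof.* Scale $C$ so that $\|C\|_F=1$, and put

$$H_0=\frac16\begin{bmatrix}A_1+2I&0\\0&-A_2^T-2I\end{bmatrix},\quad S=\frac16\begin{bmatrix}0&C\\-C^T&0\end{bmatrix},\quad Z_0=\begin{bmatrix}0&X\\-X^T&0\end{bmatrix}.$$

Then $\mathcal L_0(Z_0)=S$, and $\mathcal L_0$ acts separately on each block. Its smallest singular value is at least $1/3$ on the diagonal blocks and at least $1/(6\kappa)$ on the others. The nonzero singular values of $Z_0$ are those of $X$, each repeated twice, and $\|X\|_2\le\kappa$.

Apply Corollary 5.5 with $\varepsilon_0=\varepsilon/6$ and with $\mu$ the smallest power of two satisfying $\mu\ge\max\{\mu_0,12\kappa\}$. Return the $(1,2)$ block of $\widetilde Z$. □

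## 6 Rational Krylov subspaces with prescribed poles

For $B=I$, the subspaces generated by $m$ steps of any of the methods in [10] are contained in a space

$$\mathbb V=\sum_{\deg\psi\le N}\operatorname{range}\big(\psi(A)\phi(A)^{-1}[C_1,C_2]\big), \tag{6.1}$$

with $N=2m$ and either $\phi(z)=1$ or $\phi(z)=z^m$. The next result shows that no denominator $\phi$ fixed in advance gives a guarantee like Theorem 1.1.

**Proposition 6.1.** *Let $N\ge1$, let $\phi\neq0$ be a polynomial of degree at most $N$, and let $n\ge N+3$. There is a real equation (1.1) with $B=I$, $A$ normal, $\phi(A)$ nonsingular, $r=1$ and $\operatorname{cond}(A,B)=O(N^2)$, whose solution has rank two and satisfies*

$$\|X-\widetilde X\|_F\ge\tfrac12\|X\|_F$$

*for every $\widetilde X$ with columns in the space (6.1).*

*Proof.* The points of $[1/4,1/2]$ within distance $1/(16N)$ of a zero of $\phi$ form a set of length at most $1/8$. Choose $\beta\in[1/4,1/2]$ outside this set, with $\phi(1/\beta)\ne0$. Put $\rho=1/(32N^2)$. Let $\Pi$ be the cyclic shift of order $n-1$, which maps each coordinate vector $e_j$ to the next one. Define

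$$A_1=\beta I+\rho\Pi,\qquad A=\operatorname{diag}(A_1,1/\beta),\qquad C_1=e_1,\qquad C_2=e_n.$$

Direct substitution gives $X=(e_{n-1}e_n^T-\beta e_ne_{n-1}^T)/\rho$.

On the two diagonal blocks, $\mathcal T$ has an inverse of norm $O(1)$, because $\|A_1\|_2\le17/32$. On the off-diagonal blocks it acts as $(u,v)\mapsto(A_1u+v,\ u+v/\beta)$. The first component minus $\beta$ times the second is $\rho\Pi u$. Hence $\operatorname{cond}(A,B)=O(1/\rho)=O(N^2)$.

Let $w^T=[\,e_{n-1}^T\phi(A_1),\ 0\,]$. Since $e_{n-1}^T\Pi^je_1=0$ for $0\le j\le N$, this functional annihilates $\mathbb V$. Also $w^TXe_n=\phi(\beta)/\rho$, and

$$\|w\|_2\le\max_{|z-\beta|=\rho}|\phi(z)|\le\Big(1+\frac1{2N}\Big)^N|\phi(\beta)|\le\sqrt{\mathrm e}\,|\phi(\beta)|.$$

The last column of $X-\widetilde X$ therefore has norm at least $1/(\rho\sqrt{\mathrm e})$. Since $\|X\|_F\le\sqrt5/(2\rho)$, the result follows. □

For $n=N+3$, Theorem 1.1 solves these equations to relative error $1/N$ with $O(\log^3(N+1))$ solves, with high probability. Thus the block and extended Krylov methods can stagnate for a reason other than high rank, and adaptive poles overcome it.

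## 7 Conclusions and future work

We have shown that low numerical rank of the solution is sufficient for solving a T-Sylvester or Sylvester equation with few shifted solves. The rank is measured at a tolerance that is smaller than the target by a fixed power of $\kappa$. The positions of the eigenvalues and the departure from normality affect the cost bound only through this rank and $\kappa$.

Algorithm 1 was designed for the proof. We have not optimized its constants, tested it numerically, or analyzed it in floating point arithmetic. It remains open how far the exponent $c$ and the logarithmic factors can be reduced. It is also open whether a simpler rule for the poles, such as those in [6, 12, 20], has a comparable guarantee for arbitrary spectra.
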